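# Parameterized Complexity of Caching with Divisible Content Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Network caching asks for a placement of contents in caches that maximizes the hit rate. Parameterized by the number $C$ of caches, it is fixed-parameter tractable (FPT) for equal content sizes. For arbitrary sizes it is intractable, because it contains Bin Packing and Knapsack. Both of these problems become easy when the sizes come from a divisible scale such as $1,2,4,8,\dots$, and we ask on which such scales caching becomes easy too.

For unary sizes from an efficiently listable divisible scale, we prove that caching is FPT in $C$ if the scale has $o(\log n)$ members up to $n$, and W[1]-hard if it has $\Omega(\log n)$. Thus factorials are tractable and powers of two are not. We prove a corresponding threshold for binary sizes.

On every divisible scale, instances of length $n$ with $U$ users can be solved in time $n^{O(\min\{C,2^U\})}$. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $o(C)$ or to $2^{o(U)}$, even for unary powers of two. Finally, deciding whether *all* requests can be served is FPT in $C$ on every divisible scale, but W[1]-hard in $U$ for binary powers of two.

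## 1 Introduction

Content delivery networks keep copies of popular contents near their users. In proactive caching, the operator knows the expected requests and fills the caches in advance. Users may reach several caches, so the choices made at different caches interact, and maximizing the hit rate is NP-hard (Shanmugam et al., 2013).

Ganian, Mc Inerney and Tsigkari (2025) began the parameterized study of this problem and found that much depends on the content sizes. With binary sizes, the problem is NP-hard for one cache and one user, by a reduction from Knapsack. With unary sizes, it is in XP parameterized by the number $C$ of caches. Even for one user, however, it is NP-hard and W[1]-hard in $C$, by a reduction from Unary Bin Packing (Jansen et al., 2013). The tight lower bound of Bringmann, Dürr and Węgrzycki (2026) for Bin Packing transfers in the same way. For equal sizes, Pintér and Stangl (2026) proved fixed-parameter tractability in $C$ and in the number $U$ of users, refuting a conjecture of Ganian et al.

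Between equal and arbitrary sizes lies the case that Ganian et al. use to motivate their unary model. Contents are sorted into rough size categories, and their example gives short shows, long shows and movies the sizes $1$, $2$ and $4$. Here each size divides the next. For such sizes, however many there are, Bin Packing and even Multiple Knapsack are polynomial-time solvable (Coffman, Garey and Johnson, 1987; Detti, 2009), so neither reduction above gives hardness. The $n$-fold integer program of Pintér and Stangl does not settle the case either, since it needs bounded coefficients. This article therefore asks:

> *On which divisible scales of content sizes is network caching fixed-parameter tractable?*

**Our Contributions.** The answer is governed by one function of the scale, which we call its *depth* $D(n)$. For unary sizes, $D(n)$ is the number of members up to $n$. For binary sizes, it is the length of the longest sequence of consecutive members that have at most $n$ bits and successive ratios at most $n$.

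Our main result (Theorem 10) concerns scales whose members can be listed efficiently. Caching is FPT in $C$ if $D(n)=o(\log n)$, and W[1]-hard if $D(n)=\Omega(\log n)$. Under the almost-everywhere form of the Exponential Time Hypothesis (ETH), the condition $D(n)=o(\log n)$ is necessary and sufficient. Table 1 gives examples.

| Scale | Unary depth | Unary sizes | Binary depth | Binary sizes |
|---|---|---|---|---|
| $2^j$ | $\Theta(\log n)$ | W[1]-hard | $\Theta(n)$ | W[1]-hard |
| $j!$ | $\Theta(\log n/\log\log n)$ | FPT | $\Theta(n/\log n)$ | W[1]-hard |
| $2^{j^2}$ | $\Theta(\log^{1/2} n)$ | FPT | $\Theta(\log n)$ | W[1]-hard |
| $2^{j^3}$ | $\Theta(\log^{1/3} n)$ | FPT | $\Theta(\log^{1/2} n)$ | FPT |

*Table 1: Complexity parameterized by $C$. All cases are in XP.*

Divisibility helps above the threshold as well. It gives running time $n^{O(\min\{C,2^U\})}$ even for binary sizes (Theorem 2), which removes the NP-hardness for constant $C$ and for constant $U$. Under the ETH, on listable scales of depth $\Omega(\log n)$, the exponent must be linear in $C$ and exponential in $U$ (Theorem 9). For the parameter $U$ we locate the threshold only up to a factor of $\log\log n$, as our tractability result needs $D(n)=o(\log n/\log\log n)$.

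The lower bounds cannot encode their input in the sizes, since a unary instance has only logarithmically many sizes available. Instead, we construct a knapsack with $h+1$ divisible sizes and exactly $2^h$ optimal fillings, each of which reads a different entry of an arbitrary table (Lemma 7).

This construction has to use the objective function, because deciding whether all requests can be served is FPT in $C$ on every divisible scale (Theorem 11). The same question is W[1]-hard in $U$ for binary powers of two (Theorem 12). This separates two parameters that are interreducible for equal sizes.

## 2 Setup and Definitions

We use the model of Ganian et al. (2025). A bipartite graph joins $C$ caches to $U$ users, and there are $S$ contents. Cache $c$ has capacity $\kappa(c)$ and content $s$ has size $\sigma(s)$, both positive integers. User $u$ has weight $w(u)$ and requests $s$ with probability $p_{us}$.

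Only the *demands* $\alpha_{us}=w(u)p_{us}$ matter. Any nonnegative rational demands can be realized: delete the users with no demand and set $w(u)=\sum_s\alpha_{us}$.

An *allocation* $Z$ gives each content $s$ a set $Z_s$ of caches, called its *pattern*. It is *feasible* if its load vector $\mathrm{load}(Z)=\sum_s\sigma(s)\mathbf 1_{Z_s}$ is at most $\kappa$. Let $\mathrm{val}_s(T)$ be the sum of $\alpha_{us}$ over the users $u$ adjacent to some cache in $T$. The *hit rate* is $CH(Z)=\sum_s\mathrm{val}_s(Z_s)$.

A *scale* is a set $\Sigma$ of positive integers that is totally ordered by divisibility.

> **Network-Caching on $\Sigma$ (NC[$\Sigma$])**
>
> **Input:** A network, capacities, contents with sizes in $\Sigma$, demands, and $\ell\in\mathbb Q^+$.
>
> **Question:** Does some feasible allocation $Z$ satisfy $CH(Z)\ge\ell$?

Sizes are encoded in unary or in binary, giving restrictions of the problems HetNC-U and HetNC-B of Ganian et al. A statement that names no encoding holds for each of the two. The input length is $n$, logarithms are to base two, and $[k]=\{1,\dots,k\}$.

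The *depth* $D_\Sigma(n)$ is the largest number of consecutive members of $\Sigma$ that have encoding length at most $n$ and successive ratios at most $n$. It is nondecreasing in $n$, and in unary it equals $|\Sigma\cap[n]|$. The scale is *listable* if its members of encoding length at most $n$ can be listed in time $n^{O(1)}$. Only our lower bounds need this property.

Let $a_1>\dots>a_d$ be the sizes that occur in an instance. The contents of size $a_j$ form *level* $j$, and we write $R_j=a_{j-1}/a_j$ for $j\ge2$. There is a *break* before level $j$ if $R_j>S$. The breaks divide the levels into *runs*, and $\rho$ denotes the largest number of levels in a run. Inserting the missing members of $\Sigma$ into a run only lowers its ratios, so

$$\rho\le D_\Sigma(n).\tag{1}$$

We use the ETH in the following form (Impagliazzo, Paturi and Zane, 2001): for some $\varepsilon>0$, 3-SAT with $m$ clauses cannot be solved in time $O(2^{\varepsilon m})$. The *almost-everywhere ETH* says that, for some $\varepsilon>0$, no algorithm for 3-SAT meets this bound even for infinitely many values of $m$.

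## 3 Upper Bounds: Algorithms

All algorithms in this section accept arbitrary divisible sizes in binary. A *type* is a maximal set of caches with the same neighborhood. There are $\tau\le\min\{C,2^U\}$ types, and it is useless to store a content twice within a type. We begin with the standard packing property of divisible sizes (cf. Coffman et al., 1987).

**Lemma 1.** *A set with $y_{t,j}$ contents from each level $j$ can be packed into the caches of type $t$ if and only if, for all $j$,*
$$z_{t,j}:=\sum_{c\in t}\Big\lfloor\frac{\kappa(c)}{a_j}\Big\rfloor-\sum_{i\le j}\frac{a_i}{a_j}\,y_{t,i}\ \ge 0 .$$

*Proof.* However the levels before $j$ are packed, they occupy a multiple of $a_j$ in each cache. The remaining space therefore holds exactly $z_{t,j}+y_{t,j}$ contents of size $a_j$. The claim follows by induction on $j$. ∎

With $z_{t,0}=0$ and $R_1$ arbitrary, these numbers satisfy

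$$z_{t,j}=R_jz_{t,j-1}+e_{t,j}-y_{t,j},\tag{2}$$

where the integer $e_{t,j}\ge0$ does not depend on the allocation. This lets us adapt the dynamic program of Ganian et al. so that it counts free slots.

**Theorem 2.** *Instances with divisible sizes can be solved in time $(2S+2)^\tau n^{O(1)}$, and hence in time $n^{O(\min\{C,2^U\})}$.*

*Proof.* Process the contents level by level, with one counter per type, initially zero. On entering level $j$, replace the counter $z$ of type $t$ by $\min\{S,R_jz+e_{t,j}\}$. For each content, choose a set of types whose counters are positive, store the content in these types, and decrement their counters.

A counter that reaches $S$ never blocks a later choice, since there are only $S$ contents and changing level does not decrease a counter. Hence, by (2) and Lemma 1, the permitted sequences of choices are exactly those that can be packed. After each content, we keep the best hit rate for each of the $(S+1)^\tau$ counter vectors. Each vector has at most $2^\tau$ successors. ∎

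To obtain fixed-parameter tractability, we use the linear relaxation

$$\max\sum_{s,T}\mathrm{val}_s(T)\,x_{s,T}\quad\text{s.t.}\quad\sum_Tx_{s,T}=1\ \ \forall s,\qquad\sum_{s,T}\sigma(s)\,x_{s,T}\mathbf 1_T\le\kappa,\qquad x\ge0 .$$

An optimal vertex $x^*$ can be found in time $2^{O(C)}n^{O(1)}$. It has at most $S+C$ positive entries, so at most $C$ contents are *split* among several patterns. Let $P_s$ be the pattern of $s$ in $x^*$ if $s$ is not split, and let $P_s=\emptyset$ otherwise.

The next proof follows the proximity argument of Eisenbrand and Weismantel (2020). We add a bundling step, which makes the bound independent of the ratios between the sizes. We use the Steinitz lemma: vectors in $[-1,1]^C$ with sum zero can be ordered so that every prefix sum lies in $[-C,C]^C$ (Grinberg and Sevast'yanov, 1980).

**Lemma 3.** *Let the sizes be divisible with maximum $a$, and allow zero capacities. Put $B=3^C+C+1$ and $\Gamma=(B+1)(2C+1)^C+3^C+C$. There is an optimal allocation $Z$ in which the contents with $Z_s\ne P_s$ have total size at most $\Gamma a$.*

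*Proof.* Choose an optimal $Z$ for which the set $X$ of unsplit contents with $Z_s\ne P_s$ is smallest. Put $\delta_s=\mathbf 1_{Z_s}-\mathbf 1_{P_s}$ and $e=\mathrm{load}(Z)-\mathrm{load}(x^*)$. In each coordinate, $\sum_{s\in X}\sigma(s)\delta_s$ differs from $e$ by at most $Ca$. We first prove:

$(\ast)$ There is no nonempty $Y\subseteq X$ such that $g=\sum_{s\in Y}\sigma(s)\delta_s$ lies between $0$ and $e$ in every coordinate.

Given such a set $Y$, exchange the patterns of its contents between $Z$ and $x^*$. The new loads are $\mathrm{load}(Z)-g$ and $\mathrm{load}(x^*)+g$. In each coordinate they lie between the two old loads, so both new solutions are feasible. The fractional solution cannot gain value, so the integral one does not lose any. This contradicts the choice of $Z$ and proves $(\ast)$.

For each $\delta\in\{-1,0,1\}^C$, sort the contents $s\in X$ with $\delta_s=\delta$ by nonincreasing size. The size of each content divides both $a$ and the total size of its predecessors, so the running total skips no multiple of $a$. These contents therefore split into *bundles* of total size exactly $a$ and a remainder of size less than $a$.

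Form a list with one copy of $\delta$ for each such bundle. For every cache $c$, add $\lfloor|e_c|/a\rfloor$ copies of $-\mathrm{sgn}(e_c)\mathbf 1_{\{c\}}$. The sum of the list is an integer vector in $[-B,B]^C$. No nonempty sublist has sum zero. Indeed, the added unit vectors cannot cancel each other, so such a sublist would contain a bundle, and the union of its bundles would violate $(\ast)$.

Append $B$ *marked* vectors from $\{-1,0,1\}^C$ that make the sum zero, and order the list by the Steinitz lemma. The unmarked vectors form at most $B+1$ stretches. Within a stretch the prefix sums are distinct, so each stretch has fewer than $(2C+1)^C$ vectors. Thus there are at most $(B+1)(2C+1)^C$ bundles. The remainders and the split contents add at most $(3^C+C)a$ to the total size. ∎

The lemma says little about the small contents, but it leaves few options for the largest ones. We therefore fix one level at a time and solve the relaxation again.

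**Theorem 4.** *Instances with divisible sizes can be solved in time $2^{O(\rho\,C^2\log(2C))}\,n^{O(1)}$.*

*Proof.* A *state* $(j,r)$ is the subinstance with levels $j,\dots,d$ and capacity vector $r$. We start from $(1,\kappa)$. States with $j=d+1$ have value zero.

To expand $(j,r)$, solve its relaxation and obtain the patterns $P_s$. By Lemma 3, some optimal allocation of this state differs from $P$ on at most $\Gamma$ contents of level $j$. Run a dynamic program over the contents of level $j$, recording how many of those processed so far are stored in each cache. Retain only count vectors that are within $\Gamma$, in every coordinate, of the corresponding counts for $P$.

There are at most $(2\Gamma+1)^C$ final count vectors $y$. For each one with $a_jy\le r$, create an arc to $(j+1,r-a_jy)$, weighted by the best value found for $y$. The level-$j$ part of the optimal allocation above is among those considered. Hence the optimum of $(j,r)$ is the maximum, over its arcs, of the arc weight plus the optimum of the successor.

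Every successor $(j+1,r')$ satisfies $r'\equiv\kappa\pmod{a_j}$. If there is a break before level $j+1$, then the remaining contents have total size at most $Sa_{j+1}<a_j$. In that case, lower every coordinate $r'_c\ge a_j$ to $a_j+(\kappa(c)\bmod a_j)$. This preserves the congruence and the set of feasible allocations.

Each run now starts with at most $2^C$ states, so every level has at most $2^C(2\Gamma+1)^{C\rho}$ states. Since $\Gamma=2^{O(C\log(2C))}$, the state graph can be built, and a longest path in it found, in the stated time. ∎

When only the number of users is bounded, we obtain a weaker dependence on $\rho$. We use the fact that a mixed-integer linear program with $p$ integer variables can be solved in time $p^{O(p)}$ times a polynomial in its length (Lenstra, 1983; Kannan, 1987; Dadush, 2012).

**Theorem 5.** *Instances with divisible sizes can be solved in time $(2^\tau\rho)^{O(2^\tau\rho)}n^{O(1)}$.*

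*Proof.* Suppose that there is a break before level $j$ and that $z_{t,j-1}\ge1$. Then $R_jz_{t,j-1}>S$, so by (2) no later constraint of type $t$ can fail. Call $t$ *free* from then on. A type that is not free enters the run with $z_{t,j-1}=0$. Thus earlier runs affect later ones only through the set of free types.

For each run and each pair $A\subseteq A'$ of sets of types, we compute the best value of the run under three conditions:

- Types in $A$ are unconstrained.
- Every other type starts from $z=0$ and keeps $z\ge0$ under (2).
- Types in $A'\setminus A$ end with $z\ge1$.

A longest path through these choices, starting from $A=\emptyset$, gives the optimum.

To compute one value, use an integer variable $Y_{j,T}$ for the number of level-$j$ contents stored in exactly the set $T$ of types. The conditions are linear in these at most $2^\tau\rho$ variables. Add continuous variables $x_{s,T}\ge0$ with $\sum_Tx_{s,T}=1$ and $\sum_{s\text{ in level }j}x_{s,T}=Y_{j,T}$, and maximize the hit rate, which is linear in $x$. For fixed integral $Y$ this is a transportation problem, so it has an integral optimum. ∎

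## 4 Lower Bounds: Hardness

We reduce from the following problem.

> **Vector Selection**
>
> **Input:** Integers $k$ and $N=2^h\ge\max\{k,2\}$, and tables $\varphi_1,\dots,\varphi_k:\{0,\dots,N-1\}\to\{-N,\dots,N\}^k$.
>
> **Question:** Are there $x_1,\dots,x_k$ with $\sum_i\varphi_i(x_i)=0$?

Its hardness follows by standard arguments. The grouping of clauses below is in the style of Pătraşcu and Williams (2010).

**Lemma 6.** *Vector Selection is W[1]-hard parameterized by $k$. Moreover, for each $k$ and all large $m$, a 3-CNF formula with $m$ clauses can be turned into an equivalent instance with $h=3\lceil m/k\rceil$ in time $N^{O(1)}$. Hence, under the ETH, there is no $f(k)N^{o(k)}$-time algorithm.*

*Proof.* We may pad an instance with zero tables, zero coordinates and repeated entries.

To look for a $q$-clique in a graph with vertices $1,\dots,\nu$, use one coordinate for each ordered pair $(i,j)$ of distinct elements of $[q]$. For each $i$, one table lists, for every vertex $v$, the vector with $-v$ in all coordinates $(i,\cdot)$. For each $i<j$, one table lists, for every ordered pair $(v,v')$ of adjacent vertices, the vector with $v$ in coordinate $(i,j)$ and $v'$ in coordinate $(j,i)$. All other coordinates are zero. A zero sum exists exactly when there is a $q$-clique, and we can take $k=q^2$.

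For 3-SAT, give every occurrence of a variable its own copy. Consistency of the copies is expressed by at most $3m$ equalities. Split the clauses into $k$ groups of at most $\lceil m/k\rceil$, and the equalities into $k$ groups of at most $h$. A group of equalities $v_0=v'_0,\ v_1=v'_1,\dots$ between bits holds exactly when $\sum_i2^i(v_i-v'_i)=0$. For each clause group, a table lists the contributions of its at most $2^h$ satisfying assignments to these $k$ sums. Each contribution has absolute value below $2^h$. ∎

The main gadget is a knapsack with many optimal fillings. We choose convex costs so that the cost of a filling equals a constant plus $\sum_j\beta_jb_j(b_j-1)$, for certain integers $b_j$ and weights $\beta_j>0$. All vectors $b\in\{0,1\}^h$ are then tied for the optimum. Ties between the corners of a parallelepiped also drive hardness proofs for lattice problems (Bennett, Golovnev and Stephens-Davidowitz, 2017). Here the ties must come from costs on individual items.

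**Lemma 7 (Selector).** *Let $a_1>\dots>a_{h+1}$ be divisible sizes with ratios $R_2,\dots,R_{h+1}\ge4$. Put $R_1=4$, $L=R_{h+1}$, $N=2^h$ and $A=a_1+\dots+a_h$. Take $R_jN$ items of size $a_j$ for each $j\le h$, and $N-1$ blocks of $L$ small items of size $a_{h+1}$.*

*One can compute rational item costs and a number $\mu$, in time polynomial in the number of items, such that:*

1. *every set of items of total size $A$ costs at least $\mu$;*
2. *exactly $N$ such sets $I_0,\dots,I_{N-1}$ cost $\mu$;*
3. *the small items outside $I_x$ are exactly those in blocks $1,\dots,x$.*

*Proof.* Consider a set with $y_j$ items of size $a_j$. Put $x_0=0$ and, for $j\in[h]$, define the integers
$$x_j=R_jx_{j-1}+1-y_j,\qquad b_j=x_j-2x_{j-1}.$$
By induction, $a_jx_j=\sum_{i\le j}a_i(1-y_i)$. Thus the set has total size $A$ exactly when $y_{h+1}=Lx_h$. Assume that it does.

Expanding the square of $y_j-1=R_jx_{j-1}-x_j$ verifies the identity
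$$b_j^2=\frac2{R_j}(y_j-1)^2+\Big(1-\frac2{R_j}\Big)x_j^2-(2R_j-4)\,x_{j-1}^2 .$$
Define positive weights by $\beta_1=1$ and $\beta_{j+1}=\beta_j(1-2/R_j)/(2R_{j+1}-4)$. In the weighted sum of these identities, the terms $x_1^2,\dots,x_{h-1}^2$ cancel:
$$\sum_{j=1}^h\beta_jb_j^2=\sum_{j=1}^h\frac{2\beta_j}{R_j}(y_j-1)^2+\frac{\beta_h(1-2/R_h)}{L^2}\,y_{h+1}^2 .$$
Each $b_j$ is an affine function of $y_1,\dots,y_h$. Subtracting $\sum_j\beta_jb_j$ therefore gives
$$\sum_{j=1}^h\beta_jb_j(b_j-1)=\sum_{j=1}^{h+1}q_j(y_j)-\mu,\tag{3}$$
where $\mu$ is a constant and each $q_j$ is a quadratic polynomial with positive leading coefficient and $q_j(0)=0$. All coefficients can be computed in polynomial time.

Give the $i$-th item of size $a_j$ the cost $q_j(i)-q_j(i-1)$, which strictly increases with $i$. Our set then costs at least $\sum_jq_j(y_j)$, with equality exactly when it takes the first $y_j$ items of each size. By (3), this sum is at least $\mu$, with equality exactly when $b\in\{0,1\}^h$.

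Conversely, each $b\in\{0,1\}^h$ determines $x_j\in\{0,\dots,2^j-1\}$ and
$$y_j=(R_j-2)x_{j-1}+1-b_j\in[0,R_jN],\qquad y_{h+1}=Lx_h\in[0,L(N-1)].$$
So enough items exist, and $b$ yields exactly one set of cost $\mu$. The number $x_h$ has binary digits $b_1\dots b_h$, so it takes every value in $\{0,\dots,N-1\}$ once. Form the blocks in order of decreasing cost, and let $I_x$ be the set with $x_h=N-1-x$. ∎

We now send the small items rejected by a selector to other caches, where their numbers spell out a table entry.

**Lemma 8.** *Suppose we are given an instance of Vector Selection and sizes as in Lemma 7 with $L\ge8N^2$. We can build an equivalent caching instance with these sizes and $C=4k+1$, in time polynomial in $N$, $\max_jR_j$ and the encoding length of $a_1$. The network can be chosen either (a) as a once-subdivided star with $U=C+1$, or (b) with $U=O(\log C)$.*

*Proof.* **Caches and contents.** For each $i\in[k]$, create two *home* caches $v_i,v'_i$ and a *link* cache $l_i$. For each coordinate $t\in[k]$, create a *check* cache $c_t$. Finally, create one *dump* cache.

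Each home cache has its own copy of the selector, whose items are the contents. Each content also has an *exit* cache, defined as follows for the blocks $p\in[N-1]$:

- In block $p$ of $v_i$, one item has exit $l_i$, and for each $t$, exactly $2N+\varphi_i(p)_t-\varphi_i(p-1)_t$ items have exit $c_t$.
- In block $p$ of $v'_i$, one item has exit $l_i$, and for each $t$, exactly $2N$ items have exit $c_t$.

All other contents exit to the dump. The prescribed numbers are nonnegative, and they total at most $4kN+1\le L$ per block.

Write $a=a_{h+1}$. Each home cache has capacity $A$, each link cache has capacity $(N-1)a$, and
$$\kappa(c_t)=\Big(2kN(N-1)-\sum_i\varphi_i(0)_t\Big)a>0 .$$
The capacity of the dump is chosen so that the total capacity equals the total size of all contents. It is positive: the large items of a selector have total size above $A$, and the small items have total size at least $16kN^2(N-1)a$, while the link and check capacities sum to at most $4kN^2(N-1)a$.

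Call an assignment of every content to its home or its exit *perfect* if it fills all caches exactly and the contents at home cost at most $2k\mu$ in total. By Lemma 7, a perfect assignment keeps sets $I_{x_i}$ and $I_{x'_i}$ in $v_i$ and $v'_i$. The cache $l_i$ is then filled exactly if and only if $x_i+x'_i=N-1$. Given these equalities, the load of $c_t$ is
$$a\sum_i\big(2N(x_i+x'_i)+\varphi_i(x_i)_t-\varphi_i(0)_t\big)=\kappa(c_t)+a\sum_i\varphi_i(x_i)_t .$$
The dump is filled exactly whenever all other caches are. Hence a perfect assignment exists if and only if the Vector Selection instance has a solution.

**Users.** We join each cache $c$ to a set $F_c$ of users. These sets have a common size $r$, and none is contained in the union of two others. For (a), take distinct singletons.

For (b), we use the code construction of Kautz and Singleton (1964). Let $r=\lceil\log C\rceil$. A word in $[16]^r$ agrees in at least $r/2$ positions with at most $2^r16^{r/2}=8^r$ words. We can therefore greedily pick $C\le16^r/8^r$ words that pairwise agree in fewer than $r/2$ positions. The users are the $16r$ pairs of a position and a letter, and $F_c$ consists of the pairs that occur in the word of $c$.

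In both cases, add a user $u_0$ adjacent to all caches.

**Demands.** Rescale the item costs $\gamma_s$, together with $\mu$, so that $\sum_s|\gamma_s|\le1/3$. Then $|2k\mu|\le1/3$, because $2k\mu$ is the cost of a set of contents.

Let $s$ have home $c$ and exit $c'$. One user in $F_c\setminus F_{c'}$ has demand $1-\gamma_s$ for $s$, and all other users in $F_c\cup F_{c'}$ have demand $1$. Let $W$ be one plus the sum of all these demands. The user $u_0$ has demand $W$ for every content, and all remaining demands are zero. Set
$$\ell=S(W+r)-2k\mu .$$

**Correctness.** If some content is not stored, the hit rate is at most $SW-1<\ell$. Since total capacity equals total size, an allocation that reaches $\ell$ must store each content exactly once and fill every cache.

A content $s$ then contributes $W+r-\gamma_s$ at its home, $W+r$ at its exit, and at most $W+r-1+|\gamma_s|$ anywhere else. If some content is at neither its home nor its exit, the hit rate is at most $S(W+r)-2/3<\ell$. Otherwise, the hit rate is $S(W+r)$ minus the cost of the contents at home. So the feasible allocations that reach $\ell$ are exactly the perfect assignments. ∎

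**Theorem 9.** *Let $\Sigma$ be a listable scale with $D_\Sigma(n)=\Omega(\log n)$. Then NC[$\Sigma$] is W[1]-hard parameterized by $C+U$, even on once-subdivided stars. Under the ETH, it cannot be solved in time $f(C+U)\,n^{o(C+U)}$ or in time $f(U)\,n^{2^{o(U)}}$, for any function $f$.*

*Proof.* Fix a positive integer $b$ with $D_\Sigma(n)\ge(\log n)/b$ for all large $n$. Take an instance of Vector Selection, padded so that $h$ is large, and put $n_0=2^{b(4h+14)}=N^{O(1)}$.

Since $D_\Sigma(n_0)\ge4h+2$, we can find consecutive members $s_1>\dots>s_{4h+2}$ of $\Sigma$ with encoding length at most $n_0$ and ratios in $[2,n_0]$. Put $a_j=s_{2j-1}$ for $j\le h$. These sizes have ratios in $[4,n_0^2]$.

Let $a_{h+1}$ be the first member of the sequence with $a_h/a_{h+1}\ge8N^2$. It exists because $s_{2h-1}/s_{4h+2}\ge2^{2h+3}$, and it satisfies $L<8N^2n_0$.

Lemma 8 now produces an equivalent instance in time $N^{O(1)}$, with an exponent that depends only on $\Sigma$. Version (a) has $C+U=O(k)$. Version (b) has $U=O(\log k)$, so that $2^{o(U)}=o(k)$. All claims follow from Lemma 6. ∎

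## 5 The Threshold

The upper and lower bounds now give our main result.

**Theorem 10.** *Let $\Sigma$ be a listable scale, with sizes encoded in unary or in binary.*

1. *If $D_\Sigma(n)=o(\log n)$, then NC[$\Sigma$] is FPT parameterized by $C$. If $D_\Sigma(n)=o(\log n/\log\log n)$, it is also FPT parameterized by $U$.*
2. *If $D_\Sigma(n)=\Omega(\log n)$, then NC[$\Sigma$] is in XP and W[1]-hard for each of the parameters $C$, $U$ and $C+U$.*
3. *Under the almost-everywhere ETH, NC[$\Sigma$] is FPT parameterized by $C$ if and only if $D_\Sigma(n)=o(\log n)$.*

*Here FPT means time $f(\cdot)\,n^{O(1)}$ for some function $f$. In part 1, $f$ is computable whenever the convergence in the hypothesis has a computable rate.*

*Proof.* Suppose that $D_\Sigma(n)=o(\log n)$. By (1), the factor $2^{O(\rho C^2\log(2C))}$ in Theorem 4 is at most $n$ once $n$ exceeds a bound that depends only on $C$. Below that bound, the running time is bounded by a function of $C$. Under the stronger hypothesis we have $\rho\log(2\rho)=o(\log n)$, and the same argument applies to Theorem 5. This proves part 1. Part 2 follows from Theorems 2 and 9.

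For part 3, suppose that $D_\Sigma(n)\ge(\log n)/b$ for infinitely many $n$, where $b$ is a positive integer, and that NC[$\Sigma$] is FPT in $C$. Fix $k$. Given a formula with $m$ clauses, put $h=3\lceil m/k\rceil$ and $n_0=2^{b(4h+14)}$. If $2^h\ge k$ and $D_\Sigma(n_0)\ge4h+2$, then Lemma 6 and the construction in Theorem 9 decide the formula in time $f(4k+1)\,2^{O(m/k)}$. The constant in the exponent is independent of $k$. Otherwise, use brute force.

For each large $n$ with $D_\Sigma(n)\ge(\log n)/b$, let $h$ be the largest multiple of $3$ with $4h+2\le(\log n)/b$. Then $n\le n_0$, so $D_\Sigma(n_0)\ge4h+2$, and the first case applies to $m=kh/3$. It thus applies to infinitely many $m$. As $k$ can be arbitrarily large, this contradicts the almost-everywhere ETH. ∎

## 6 Interreducibility: Separating Caches from Users

For equal sizes, Ganian et al. give parameterized reductions between $C$ and $U$ in both directions, by merging caches or users with the same neighborhood. We show that divisible sizes separate these parameters for **Full Service**, the special case $\ell=\sum_uw(u)$ in which every positive demand must be met.

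**Theorem 11.** *Full Service with divisible sizes is FPT parameterized by $C$, even in binary and without a bound on the depth.*

*Proof.* The *class* of a content is the family of patterns that serve all users who request it. There are at most $Q=2^{2^C}$ classes, and contents of the same class and size are interchangeable.

For $j=d,d-1,\dots,2$, apply the following rule as long as possible. If level $j$ has at least $2^CR_j$ contents of one class, replace $R_j$ of them by one content of size $a_{j-1}$, with the demands of any one of them. The rule preserves the answer, since in every solution some $R_j$ of these contents share a pattern.

Afterwards, for each $j\ge2$, the levels $j,\dots,d$ have total size at most
$$2^CQ\sum_{i\ge j}a_{i-1}\le Ma_{j-1},\qquad\text{where }M=2^{C+1}Q .$$
Run the algorithm of Theorem 4. In every state $(j,r)$ with $j\ge2$, additionally lower each coordinate $r_c\ge Ma_{j-1}$ to $Ma_{j-1}+(\kappa(c)\bmod a_{j-1})$. This preserves the feasible allocations and the congruence $r\equiv\kappa\pmod{a_{j-1}}$. Each level now has at most $(M+1)^C$ states. ∎

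With few users there may still be many caches, and small caches can be reserved for small contents. This allows one group of users to check many equations in turn.

**Theorem 12.** *Full Service is W[1]-hard parameterized by $U$ when the sizes are powers of two encoded in binary.*

*Proof.* **A layered system.** Given an instance of Vector Selection, introduce one bit per table entry. We obtain $2k$ linear equations with right-hand side $t\in\{0,1\}^{2k}$: $k$ of them express the zero sum, and $k$ select one entry per table.

Write each column of this system as a sum of $N$ columns with entries in $\{-1,0,1\}$. List these consecutively and require their bits to be equal. The system becomes $\sum_{j=1}^mb_je_j=t$, where $m=kN^2$, together with some equalities $b_j=b_{j-1}$.

For $0\le j\le m$, layer $j$ has the *main* variables $b_j\in\{0,1\}$ and $z_j\in\{0,\dots,2m\}^{2k}$. For $j\ge1$, it also has two copies $v',v''$, with the same range, of each scalar main variable $v$ of layer $j-1$. The equations of layer $j\ge1$ are
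$$2v=v'+v'',\qquad v'=v'',\qquad z_j=z'_{j-1}+b_je_j,$$
and $b_j=b'_{j-1}$ where required. Add $z_0=m\mathbf 1$ to layer $0$ and $z_m=m\mathbf 1+t$ to layer $m$. This system is equivalent to the original one and has $O(k)$ scalar equations per layer.

Give each variable $v$ of layer $j$ the size $\sigma_v=2^{m-j}$. After multiplication by $2^{m-j}$, an equation $E$ of layer $j$ has the form $\sum_{v\in E}\varepsilon_v\sigma_vv=c_E$, with signs $\varepsilon_v=\pm1$. It involves only variables of layers $j-1$ and $j$.

**Contents and users.** Give each equation $E$ two colors $E^+$ and $E^-$, so that equations in the same or in adjacent layers share no color. Alternating between two palettes uses $O(k)$ colors. Every cache will have a color. For each pair of colors, create one user adjacent to all caches of those two colors. Thus $U=O(k^2)$.

Represent a variable $v\in\{0,\dots,M_v\}$ by $M_v$ contents of size $\sigma_v$. For each equation $E$ in which $v$ has sign $\varepsilon$, call $E^\varepsilon$ an *on-color* of $v$ and $E^{-\varepsilon}$ an *off-color*. The contents of $v$ are requested by the users whose pair consists of an on-color and an off-color.

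Such a content is fully served exactly when it is stored in all its on-colors or in all its off-colors. After deleting superfluous copies, each content is therefore either *on* or *off*. The value of $v$ is the number of its contents that are on.

**Caches.** The copies belonging to $E$ have total size $T_E=\sum_{v\in E}\sigma_vM_v$. The equation holds exactly when those of color $E^+$ have total size
$$K_E^+=c_E+\sum_{v\in E:\ \varepsilon_v=-1}\sigma_vM_v .$$
Put $K_E^-=T_E-K_E^+$. If $E$ lies in layer $j$, both numbers are nonnegative multiples of $2^{m-j}$, because $E$ on its own is satisfiable. Provide total capacity $K_E^\pm$ in color $E^\pm$, using caches of capacity $2^{m-j+1}$ and at most one cache of capacity $2^{m-j}$. Each equation needs $O(m)$ caches, so the construction takes polynomial time.

**Correctness.** Given a solution of the system, pack the copies belonging to each equation into its own caches, larger copies first. This serves every request.

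Conversely, suppose that every request is served. We show by induction on $j$ that the copies belonging to each equation $E$ of layer $j$ fill exactly its own caches. Caches of colors $E^\pm$ from earlier layers are full by induction. Those from later layers belong to layer $j+2$ or beyond, so they have capacity at most $2^{m-j-1}$ and are too small. The copies must therefore use the caches of $E$, whose total capacity is $T_E$. Hence color $E^+$ receives exactly $K_E^+$, and $E$ holds. ∎

Consequently, unless FPT $=$ W[1], Full Service on binary powers of two has no parameterized reduction from the parameter $U$ to the parameter $C$.

## 7 Generalizations and Conclusion

Lemma 3 and Theorem 4 use no property of the functions $\mathrm{val}_s$ beyond efficient evaluation. The tractable side of the threshold for $C$ therefore extends to any objective that sums such functions over the contents, including delay and energy objectives of this form.

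The first part of Lemma 8 does not involve users. It shows that minimum-cost Generalized Assignment is W[1]-hard in the number of bins, even when each item has two permitted bins and a single size that is a unary power of two.

For the parameter $U$, our results leave open the depths between $\log n/\log\log n$ and $\log n$. The unary factorial scale lies in this range. An algorithm with running time $f(U)^\rho\,n^{O(1)}$ would show that the thresholds for $C$ and $U$ coincide.
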